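# Learning causal relations from multiple distributions: what (in)dependence models keep and what they lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes model different experiments as one acyclic causal system in varying hidden contexts, and reduce each experiment to its (in)dependence model before combining them. We ask what this reduction loses, assuming the Markov and faithfulness conditions and a common set of observed variables. It loses nothing about *which variables are causes*: even when all distributions are known, a variable must have an effect exactly when it is conditioned on in a strict conditional independence. It does lose information about *what they cause*, even when every experiment is faithful to a DAG, so that no single distribution adds anything to its own model. For such experiments on finite variables we characterize the causal relations that follow from the distributions, provided each adjacency on which the experiments disagree satisfies an explicit inequality. No other distributions with the same independencies yield more. If the DAGs have no v-structures, a polynomial-time algorithm finds these relations. Without the inequality, the problem is coNP-complete for two probability tables on four variables.

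## 1 Introduction

Experiments on the same system often disagree about which variables are dependent. Claassen and Heskes (2010a) attribute this to hidden external causes that vary between experiments. They show that a *strict* conditional independence, one with a minimal conditioning set, implies a causal relation whatever those external causes are. They call it the local signature of causality. Their method assumes that the distribution of each experiment is known, but keeps only its list of independencies. Could the discarded information contain other signatures?

Existing completeness results do not settle this. The augmented FCI algorithm (Zhang, 2008) and its logical reformulation (Claassen and Heskes, 2011) are complete relative to one independence model. Later constraint-based methods for several experiments also work from (in)dependence statements (Claassen and Heskes, 2010b; Triantafillou and Tsamardinos, 2015; Magliacane et al., 2016; Mooij et al., 2020).

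Hidden-variable models are known to impose further constraints, notably inequalities (Pearl, 1995; Evans, 2012, 2023), and these can distinguish graphs with the same independencies (Finkelstein et al., 2021; Ansanelli et al., 2025). That work tests or compares graphs for a single distribution. To establish a causal relation from several experiments, one must exclude every system that lacks it, in all possible contexts. To our knowledge, the conclusions obtainable in this way have not been characterized.

In section 4 we prove a converse to the theorem of Claassen and Heskes that holds for entire distributions: every causal relation that can be established is a chain of links, each lying within one strict independence. Sections 5 and 6 show that distributions can nevertheless establish links that the independence models leave open. For experiments that are faithful to DAGs, and under an explicit condition, we determine which ones.

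## 2 Mixed graph preliminaries

A *mixed graph* D has directed edges X → Y, forming no cycle, and bidirected edges X ↔ Y. A pair may be joined by both. We write X ∗→ Y for an edge of either kind that is *into* Y, meaning that it has an arrowhead there. An(X,Y) is the set of ancestors of X or Y, including X and Y.

An inner vertex of a walk is a *collider* if both neighbouring edges are into it. On a *collider walk* all inner vertices are colliders; a single edge qualifies. Removing loops turns a collider walk between distinct vertices into a collider path. An *inducing path* between X and Y is a collider path inside An(X,Y). An *unshielded triple* is a path X − Z − Y with X and Y nonadjacent. In a DAG it is a *v-structure* if Z is a collider.

We use the following form of m-separation (Richardson, 2003). Restrict D to the ancestors of {X,Y} ∪ S, and link any two vertices that are joined by a collider path in this restriction. Then S *separates* X and Y if it meets every path of links between them. I(D) denotes the set of these separation statements.

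It follows that X and Y are *separable* by some set iff there is no inducing path between them. It also follows that every minimal separator lies in An(X,Y), which is Theorem 1 of Claassen and Heskes (2010a). We need two more standard facts.

**Lemma 1.**

(a) An inducing path between X and Y is into X, unless X is an ancestor of Y.

(b) Let X and Y be separable. Suppose a walk between them inside An(X,Y) has no inner noncolliders other than occurrences of Z. Then Z ∉ {X,Y}, and Z is in every minimal separator of X and Y.

*Proof.* (a) If the path starts with X → C, then C is not an ancestor of X, so it is an ancestor of Y.

(b) By separability the walk has a noncollider. Cutting at the first and last one gives collider walks from X to Z and from Z to Y. If Z were X or Y, one of these would contain an inducing path. So X, Z, Y is a path of links, which every separator inside An(X,Y) must meet. ∎

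**Lemma 2.** If D and D′ have the same separable pairs, and each such pair has a separator common to both, then I(D) = I(D′). In particular, this holds if I(D′) ⊆ I(D) and every pair separable in D is separable in D′.

*Proof.* Pass to maximal ancestral graphs with the same separations (Richardson and Spirtes, 2002). These have the same adjacencies. By Spirtes and Richardson (1997), they are equivalent if they agree on the collider status of the middle vertex of each unshielded triple, and of the discriminated vertex of each path that is discriminating in both. In either case, the vertex is a noncollider iff it belongs to any given separator of the endpoints. A common separator therefore gives the same status in both graphs. ∎

## 3 Modeling the experiments

### 3.1 Systems and contexts

All experiments observe the same finite set V of variables, which take values in standard Borel spaces. A *system* is a DAG G on V. We write Z ⇒ Y, and call this a *causal relation*, if G has a directed path from Z to Y ≠ Z.

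A *context* is a finite family of independent hidden variables, each with some children in V. The system in this context *generates* a distribution p if p results from making each variable a function of its parents in G and its context parents. The associated mixed graph D consists of G and an edge X ↔ Y for every pair with a common context parent.

Write I(p) for the set of statements X ⊥ Y | S that hold in p. The Markov condition I(D) ⊆ I(p) holds for every generated distribution. A statement is *strict*, written [X ⊥ Y | S], if it holds for S and for no proper subset of S.

Hidden variables inside the system need no separate treatment. Substituting their equations into those of their children preserves the distributions, separations and causal relations on V (Evans, 2016). We let the functions depend on the experiment, since a context parent could carry its label anyway.

### 3.2 Explanations

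**Definition 1.** A system G is an *explanation* of p₁,…,p_k if, for each j, it generates p_j in some context whose mixed graph D_j satisfies faithfulness, I(D_j) = I(p_j). The distributions *entail* Z ⇒ Y if this relation holds in every explanation.

Whenever we speak of entailment, we assume that an explanation exists. The *independence models* entail Z ⇒ Y if it holds in every system that has contexts with I(D_j) = I(p_j), whether or not these can generate p_j. Our question is how the two notions differ.

## 4 Strict independence and the identity of causes

We first limit what any method can conclude.

**Definition 2.** An ordered pair (Z,Y) of distinct variables is *local* if some experiment has a strict independence [X ⊥ X′ | S] with Z ∈ S and Y ∈ {X,X′} ∪ S.

The candidate links of Claassen and Heskes are the local pairs with Y ∈ {X,X′}. The other local pairs are needed too.

**Example 1.** Observe the system X → Y ← Z, Y → W once without confounding and once with Z ↔ W. The second experiment has [X ⊥ W | Y,Z] and X ⊥ Z, so Z ⇒ W. The first has Z ⊥ W | Y, so every directed path from Z to W passes through Y. Hence Z ⇒ Y is entailed, although Y is never independent of anything.

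**Theorem 1.** For every explanation of p₁,…,p_k there is an explanation, with no additional causal relations, in which each causal relation is a chain Z₀ ⇒ Z₁ ⇒ ⋯ ⇒ Z_m of local pairs.

*Proof.* Among the explanations with no additional causal relations, choose G with the fewest. Every causal relation is a chain of edges Z → Y, each of which is the only directed path from its tail to its head. Suppose that for one such edge (Z,Y) is not local.

Delete this edge. Make all parents of Z, in G and in every context, parents of Y, and let Y recompute the value of Z from them. The new system generates the same distributions. It gains no causal relation and loses Z ⇒ Y. We obtain a contradiction by showing that it is still faithful.

Fix an experiment with distribution p, old graph D and new graph D′. Then I(D′) ⊆ I(p) = I(D). By Lemma 2 it suffices to exclude an inducing path π in D′ between vertices X and X′ that are separable in D. From now on, ancestors are taken in D. The path π lies inside A = An(X,X′), so it must contain a new edge.

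Each new edge is either Z ↔ Y, or has the form W ∗→ Y where W ∗→ Z is in D with the same mark at W. On π, replace the former by Z → Y and the latter by W ∗→ Z → Y. This gives a walk ω in D, inside A, whose inner noncolliders are all occurrences of Z.

Let S be a minimal separator of X and X′ in D. By Lemma 1(b), Z ∈ S. Since (Z,Y) is not local,

Y ∉ {X,X′} ∪ S. (1)

So Y is an inner vertex of π. If both edges at Y were new, contracting Z → Y ← Z to Z on ω would leave a collider walk from X to X′ inside A, which is impossible. So exactly one is new, say on the side of X. Thus ω consists of

- a collider walk α from X to Z, which is into Z and avoids Y;
- the edge Z → Y;
- a collider walk β from Y to X′, which is into Y.

Going back along α from Z, let W be the first vertex that equals X or is not an ancestor of Y. The section of ω from W to Y lies inside An(W,Y), and Z is its only inner noncollider. If W and Y were separable, Lemma 1(b) would make (Z,Y) local. Hence D has an inducing path γ between W and Y, and γ lies inside A. If W ≠ X, then γ is into W by Lemma 1(a).

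Now follow α from X to W, then γ, then β. This walk lies inside A and has no inner noncollider other than Y. Lemma 1(b) gives Y ∈ S, contradicting (1). ∎

**Corollary 1.** Suppose p₁,…,p_k have an explanation.

(a) A variable has an effect in every explanation iff it belongs to the conditioning set of a strict independence in some experiment.

(b) Every entailed causal relation is a chain of local pairs.

*Proof.* The "if" in (a) is the theorem of Claassen and Heskes. The rest follows from the explanation given by Theorem 1. ∎

So under these assumptions no inequality or other feature of the distributions can expose a cause that the strict independencies miss.

Part (a) also holds when the experiments observe different subsets of the system, with faithfulness required on each subset. Suppose Z is conditioned on in no strict independence. Let a hidden twin take over its parents, context parents and children, and make Z a childless copy of the twin. Experiments that do not observe Z are unaffected. In the others, every new edge in the mixed graph over the observed variables stands for an old walk through Z. An inducing path between a previously separable pair would then put Z in a minimal separator, by Lemma 1(b). So there is no such path, and Lemma 2 gives faithfulness.

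## 5 Identifying systems from distributions

We now ask what the causes cause. From here on the variables are finite, and each p_j is faithful to some DAG H_j on V, meaning I(p_j) = I(H_j). No experiment then shows any sign of confounding by itself, but the H_j may disagree.

Call a pair *common* if it is adjacent in all H_j, and *disputed* if it is adjacent in some but not all. Only common pairs can be edges of an explanation. A disputed adjacency may come from a common context parent, or from a longer inducing path. The distribution can rule out the second possibility as the sole source.

**Definition 3.** X and Y are *tied* in p if there are distinct values x₁,…,x_r, distinct values y₁,…,y_r, and a value w of the remaining variables such that

∑ᵢ √p(xᵢ, yᵢ, w) > 1.

The next lemma is a consequence of the e-separation bound of Evans (2012). We include its short proof.

**Lemma 3.** If X and Y are tied in p, then they are joined by an edge in the mixed graph of any system and context that generate p.

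*Proof.* Suppose not. Substitute w into the equations of X and Y. The resulting random variables depend on disjoint sets of context variables, so they are independent, with laws a and b, say. They equal X and Y whenever the remaining variables equal w. Hence p(x,y,w) ≤ a(x)b(y). By Cauchy–Schwarz, the sum in Definition 3 is at most 1. ∎

This suggests considering the systems in which every adjacency is an actual edge.

**Definition 4.** Let every edge of G join a pair adjacent in the DAG H. Form G_H by adding X ↔ Y for each pair that is adjacent in H but not in G. We say that G *fits* H if I(G_H) = I(H).

The following lemma is related to results of Zhang and Spirtes (2005). We prove it by sink elimination, as in Dor and Tarsi (1992). Recall that two DAGs are Markov equivalent iff they have the same adjacencies and v-structures (Verma and Pearl, 1990).

**Lemma 4.** If G fits H, then G is a subgraph of a DAG that is Markov equivalent to H.

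*Proof.* Among the sinks of G, let X come last in a topological order of H. Every unshielded triple with middle vertex X is a collider in G_H, hence also in H.

We claim that H has no v-structure X → C ← B. Otherwise X ∗→ C ←∗ B in G_H. Let X′ be a sink of G that descends from C in G, possibly C itself. Since X and B are separable, X′ ∉ {X,B}, and no separator of X and B contains X′. But in H they are separated by the set of all other vertices that do not descend from a common child of X and B. So X′ is a proper descendant of X in H, contrary to the choice of X.

Directing all edges of H at X into X therefore preserves equivalence. Now X is childless in both graphs, so G − X fits H − X. Apply induction, and add X back as a sink. ∎

**Theorem 2.** Let each p_j be faithful to a DAG H_j.

(a) Every system that fits all H_j is an explanation of p₁,…,p_k.

(b) Suppose each disputed pair is tied in every experiment in which it is adjacent. Then every explanation has the same causal relations as some system that fits all H_j.

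(c) For any DAGs H₁,…,H_k there are finite state spaces on which a positive-measure set of conditional probability tables gives faithful distributions satisfying the hypothesis of (b).

*Proof.* (a) Let G fit H = H_j. By Lemma 4 we may assume G ⊆ H. Write p_j as a set of equations X = g_X(pa_H(X), U_X) with independent U_X. Call an edge of H *absent* if it is not in G. As context, make U_X a parent of X and of every Y for which X → Y is absent.

If X → Y is absent, then pa_H(X) ⊆ pa_H(Y). To see this, let P → X in H, so that P ∗→ X ↔ Y in G_H. If P and Y were nonadjacent, every separator would contain X according to H, and none would according to G_H. So they are adjacent, and P → Y by acyclicity.

Consequently Y can obtain the values of all its H-parents, in topological order. Each such parent X is either a parent in G, or can be computed from U_X and values already obtained. So G generates p_j in this context.

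The resulting mixed graph D consists of G_H and the edges Y ↔ Y′ for which some X → Y and X → Y′ are both absent. We have I(D) ⊆ I(p_j) = I(H). Let B and C be nonadjacent in H, and let A be their set of ancestors in H. Suppose D has an inducing path between them. Replacing each additional edge by Y ↔ X ↔ Y′ gives a collider walk in G_H inside A. This is impossible, because A ∖ {B,C} separates B and C in H, and hence in G_H. So I(D) = I(H) by Lemma 2.

(b) Let G be an explanation. Form G⁺ by adding X → Y for each common pair with X ⇒ Y. This changes no causal relation. Fix j, put F = (G⁺)_{H_j}, and let D⁺ be the union of D_j and F.

By Lemma 3, every disputed pair adjacent in H_j already has a bidirected edge in D_j. So an edge of D⁺ outside D_j joins a common pair. It has an arrowhead only at an endpoint that is not an ancestor of the other endpoint. By Lemma 1(a), D_j has an inducing path between the same vertices with at least these arrowheads. Substituting such paths turns any inducing path of D⁺ into a collider walk of D_j inside the same set of ancestors.

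Every pair nonadjacent in H_j is therefore separable in D⁺, and its separator also works in the subgraphs D_j and F. Pairs adjacent in H_j are separable in neither. Lemma 2 gives I(F) = I(D_j) = I(H_j).

(c) Let H_j have m edges. Give each edge an independent label, which is 0 with probability ½ and otherwise uniform on {1,…,r}. Let X be the vector, indexed by V ∖ {X}, of the labels of its edges, with zeros for nonadjacent pairs. This distribution is Markov to H_j, since X can copy its incoming labels and draw its outgoing ones.

For a given edge, the event that it has label i ≥ 1 and all other labels are 0 has probability 2⁻ᵐ/r. Its endpoints are therefore tied once r > 2ᵐ. Choose one r that works for all j. The strict inequalities persist under small changes of the tables, and almost all tables are faithful (Meek, 1995). ∎

**Corollary 2.**

(a) Suppose some system fits all H_j. Then Z ⇒ Y is entailed by *some* distributions faithful to H₁,…,H_k iff it holds in every system that fits all H_j. Distributions that satisfy the hypothesis of Theorem 2(b) entail all these relations at once.

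(b) If no pair is disputed, in particular if k = 1, then distributions faithful to the H_j entail the same causal relations as their independence models.

*Proof.* Part (a) combines the three parts of Theorem 2. For (b), the proof of Theorem 2(b) then uses only I(D_j) = I(H_j). So every system that reproduces the independence models has the causal relations of a fitting system, which is an explanation by Theorem 2(a). ∎

For these experiments, then, all extra causal information comes from the adjacencies on which they seem to contradict each other.

## 6 Causal relations from multiple distributions

Suppose now that no H_j has a v-structure. These are the decomposable models, in which FCI orients nothing. Here Corollary 2 becomes an algorithm with the same two steps as that of Claassen and Heskes: identify pairs of candidate effects, then eliminate candidates. The elimination is now done by disputed pairs.

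Let T_j(Z) be the connected component of Z in the graph formed by the disputed pairs that are adjacent in H_j.

```
Input : DAGs H_1,...,H_k without v-structures, a variable Y
Output: causes of Y
1: for all j and all unshielded triples X - Z - X' in H_j do
2:    give Z the candidate set {X,X'} \ T_j(Z)
3: R <- V
4: while some Z in R \ {Y} has no candidate set contained in R do
5:    R <- R \ {Z}
6: return R \ {Y}
```

**Algorithm 1:** Causes from decomposable experiments.

The loop is the usual procedure for AND/OR precedence constraints (Möhring et al., 2004). With one counter per variable, the algorithm takes O(k|V|³) time.

**Theorem 3.** Suppose no H_j has a v-structure and some system fits all H_j. Then Algorithm 1 returns exactly the variables that cause Y in every such system. Distributions faithful to the H_j entail no other causes of Y, and they entail all of these under the hypothesis of Theorem 2(b).

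*Proof.* In H_j each nonadjacent pair is separated by the set of all other variables. So by Lemma 2, a system G whose edges join common pairs fits H_j iff

G_{H_j} has no collider path between nonadjacent vertices. (2)

Let G fit all H_j. Disputed pairs adjacent in H_j are bidirected in G_{H_j}, so by (2) each T_j(Z) is a clique of H_j.

Moreover, every candidate set of Z contains a child of Z in G. Consider its triple X − Z − X′. If X is in T_j(Z), or is not a child of Z, there is a collider path from X that is into Z. The same holds for X′, and by (2) the two paths cannot both exist.

On termination, each Z ∈ R ∖ {Y} has a candidate set inside R, and hence a child in R. Following children must lead to Y. So every returned variable causes Y in G.

For the converse, order V by listing R in a topological order of G, followed by the removed variables in reverse order of removal. Then

every candidate set of Z has a member later than Z. (3)

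For removed Z this is the condition in line 4. For Z ∈ R, take its child in that set. Let G′ orient all common pairs along this order. No removed variable causes Y in G′, so it remains to verify (2) for G′.

Suppose a collider path joins nonadjacent vertices X and X′. Only disputed pairs are now bidirected, so its inner vertices lie in one component T. Each endpoint is in T or is a parent of a member of T.

A parent P ∉ T of some Z ∈ T is adjacent to all of T. Otherwise some Z′ ∈ T gives an unshielded triple P − Z − Z′ with candidate set {P}, contrary to (3). Since T is a clique, it follows that X and X′ both lie outside T and are adjacent to all of it. The last member of T then has the candidate set {X,X′} and comes after both, contradicting (3).

The final claim follows from Theorem 2. ∎

**Example 2.** For n ≥ 4, let H₁ be the chain X₁ → X₂ → ⋯ → X_n, and let H₂ be this chain with the extra edge X₁ → X₃. The chain itself reproduces both independence models, with X₁ ↔ X₃ in the second context. So does the reversed chain, with X₁ ↔ X₂ in the second context, because X₃ → X₂ ↔ X₁ is then an inducing path. The independence models thus neither entail nor exclude any causal relation. Nor does either distribution alone entail one.

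Now suppose X₁ and X₃ are tied in p₂. The triple X₁ − X₃ − X₄ gives X₃ the candidate set {X₄}. The algorithm finds X_i ⇒ X_m for all 3 ≤ i < m ≤ n, which is the entire causal order of n − 2 variables.

Without ties, the answer can depend on the distributions in a complicated way. Take n = 4 in Example 2, and name the variables A, B, Z, Y in that order. Call p₂ *instrumental* if there are functions f, g and a random variable U such that, for every z of positive probability, B = f(z,U) and A = g(B,U) have joint law p₂(a,b | z).

**Theorem 4.** Any p₁, p₂ faithful to these two DAGs have an explanation. They entail Z ⇒ Y iff p₂ is not instrumental. Deciding this from rational probability tables is coNP-complete, even for strictly positive tables with A and Y binary.

*Proof.* The chain A → B → Z → Y fits both DAGs, so it is an explanation. If p₂ is instrumental, the reversed chain is also an explanation, with U as a context parent of A and B in the second experiment.

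Conversely, let G be an explanation without Z ⇒ Y. Its edges lie along the chain. The strict independencies [Y ⊥ B | Z] and [Z ⊥ A | B] of p₁ force Z → B → A. Then An(Y,Z) = {Y,Z}, so the inseparable pair Y, Z has an edge Y ∗→ Z in D₂. Since Z separates Y from A and from B, neither Y nor Z shares a context parent with A or B. The context parents of A and B are therefore independent of Z, and p₂ is instrumental.

*Membership in coNP.* The instrumental conditional laws form the convex hull of those given by deterministic pairs (f,g). By Carathéodory's theorem, polynomially many such pairs certify membership, and the weights can be found by linear programming.

*Hardness.* We reduce from 3-colourability of a graph with at least one edge. The values of B are pairs (v,c) of a vertex and a colour. The values of Z are the following *tests*, t in number:

- one for each vertex v, passed if B ∈ {(v,1),(v,2),(v,3)} and A = 1;
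- one for each edge uv and colour c, passed if B ∈ {(u,c),(v,c)} and A = 0.

Let q(a,b | z) be uniform on the outcomes that pass test z.

Fix a strictly positive rational binary distribution that is instrumental and faithful to H₂. Generic parameters for the reversed chain with a common parent of A and B give one (Meek, 1995). Split the states of Z and B uniformly at random to reach the required state spaces, and call the result s. This preserves the independence model and the instrumental form. Construct p₁ likewise from a fixed positive binary distribution faithful to H₁. Put

p₂(a,b,z,y) = s(z,y) [(1 − ε) q(a,b | z) + ε s(a,b | z)].

This is Markov to H₂. There are 24 independence statements on four variables. Each one outside I(H₂) fails at ε = 1, and its equations have degree at most two in ε, so it holds for at most two values of ε. Trying 49 values in (0, 1/t) therefore yields a faithful p₂.

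If the graph is 3-colourable, let U consist of a proper colouring with randomly permuted colours, and a fair coin. Set g((v,c),U) = 1 iff v has colour c. On a vertex test, f returns that vertex with its colour. On an edge test for colour c, f returns (v,c) for an endpoint v not coloured c, using the coin if both qualify. This generates q. By convexity, p₂ is instrumental.

If p₂ is instrumental, then U fails each test with probability at most ε < 1/t, so some value u passes them all. The vertex tests give each v a colour c with g((v,c),u) = 1. The edge tests show that this colouring is proper. ∎

The hardness parallels that of correlation polytopes (Pitowsky, 1991). For binary variables the criterion is simple, because the instrumental inequalities of Pearl (1995) are then also sufficient (Bonet, 2001). In that case Z ⇒ Y is entailed exactly when, for some b and z ≠ z′,

p₂(A = 0, B = b | Z = z) + p₂(A = 1, B = b | Z = z′) > 1.

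## 7 Discussion

Under the Markov and faithfulness conditions, strict conditional independence is the only way to recognize a particular variable as a cause, however much is known about the distributions. Finding its effects is different. An edge that is missing in one experiment restricts what the system can generate in another, and reducing each experiment to its independencies discards this restriction.

The recomputation of a variable from its inputs, used in Theorems 1 and 2, is a familiar device for comparing hidden-variable models (Henson et al., 2014; Evans, 2016). What we add are conditions under which it preserves faithfulness in all experiments at once.

The results assume exact distributions, acyclicity and no selection bias. Theorem 1 allows arbitrary confounding, but the exact characterization covers only experiments that are faithful to DAGs, and the algorithm only those without v-structures. Being tied is a strong condition, and our general construction uses large state spaces. The proofs use a tie only to conclude that a disputed pair has a common context parent, so a sharper inequality or background knowledge can take its place. By Theorem 4, however, no polynomial-time method is complete for all probability tables unless P = NP.
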